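\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Structured Private DNA Sequencing:\\ A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gholami, Maddah-Ali, and Motahari hide $M$ genomes from a sequencer by
pooling them with $M$ uniformly random genomes known to a trusted party, at
coverage depths proportional to powers of two. They show that at most one
bit leaks per variable site, by following the digits and carries of a binary
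addition. We replace that analysis by a one-line count over the whole
genome. The count needs no Gaussian approximation and allows any dependence
among the hidden genomes and their sites. We also prove both of their
reconstruction theorems, for constant and for random depth, with the
original constants and in the original Gaussian model. Without the Gaussian
approximation the constant-depth reconstruction condition is not sufficient
in general, and we give one that is.
\end{abstract}

\section{Introduction}

A laboratory that sequences a DNA sample normally learns the genome in it.
Gholami, Maddah-Ali, and Motahari \cite{first} proposed to prevent this by
mixing the sample with DNA whose sequence is known only to a trusted data
collector. Their first scheme needs several sequencers that do not collude.
Their \emph{structured scheme} \cite{source} needs only one. The main result
of \cite{source} is that this scheme achieves reconstruction (Theorem~1
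there) and privacy (Theorem~2) together, and Theorem~3 extends the analysis
to random coverage depth. All three are proved after the reading noise has
been replaced by Gaussian noise. Mazooji, Dong, and Shomorony \cite{mds}
later studied the best mixing proportions for a single unknown individual.
We know of no proof of the three theorems other than the original one.

The privacy proof in \cite{source} first uses independence to reduce to one
site. It then writes a weighted sum of the alleles in binary, introduces the
carries, and evaluates the entropy of the sum digit by digit. None of these
steps is needed. At each site the sum fits in $M+1$ bits, and the known
genomes supply $M$ bits of its entropy, so at most one bit is left to
describe the unknown genomes. This count can be made for all sites at once.
It applies to the reads themselves and to every prior on the unknown
genomes, provided the known genomes are uniform and independent of them.

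Bounding the entropy of a sum by the size of its range is a standard idea.
It underlies Hartley's rule for the channel with uniform noise \cite{rm},
and Agrawal and Vishwanath \cite[Lemma~1]{av} use it for secrecy with
lattice codes. He and Yener \cite{hy} obtain a loss of one bit per dimension
by comparing a real sum with a modular one. Leakage through additive masks
is also bounded in \cite[Theorem~1]{guo} and, for a guessing adversary, in
\cite{paa}. What we add is the observation that this count replaces the
carry analysis of \cite{source}. We keep from \cite{source} the weighted
sum, the use of data processing, and decoding by rounding. For random depth
we count reads with signs $\pm1$, as in \cite{first}. This makes the noise
variance independent of the genomes, so a single decoder and tail bound give
both reconstruction theorems in the Gaussian model.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:const} proves
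the main result, and shows that its reconstruction half depends on the
Gaussian approximation. Section~\ref{sec:random} treats random depth and
gives a reconstruction bound without approximation.
Section~\ref{sec:end} concludes. Theorems are numbered as in \cite{source}.

\section{Problem Setting}\label{sec:setting}

A genome is described by its alleles at $N$ single nucleotide polymorphism
(SNP) positions, with $1$ for the major allele and $0$ for the minor one.
The genomes of $M$ \emph{unknown individuals} are the rows of
$\bX\in\{0,1\}^{M\times N}$, and those of $M$ \emph{known individuals} are
the rows of $\bY\in\{0,1\}^{M\times N}$. Rows are indexed by
$m=0,\dots,M-1$. As in \cite{source}, $\bY$ is uniform and independent of
$\bX$. The law of $\bX$ is arbitrary.

The data collector pools fragments of all $2M$ genomes and sends them to the
sequencer. The number of fragments of one individual at one position is a
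\emph{coverage depth}. We keep the assumptions of \cite{source}:
\begin{itemize}
\item A fragment covers at most one SNP. Its position can be identified, but
it carries no label of its owner.
\item The sequencer flips the allele of each fragment independently with
probability $\eta\in(0,1)$.
\end{itemize}
The reads therefore amount to $\cR=(T_n,C_n)_{n\in[N]}$, where $T_n$ is the
number of reads at position $n$ and $C_n$ is the number of them that
show~$1$.

From $(\bY,\cR)$ the data collector forms an estimate $\hat{\mathbf x}_n$ of
each column $\mathbf x_n$ of $\bX$. For given $\epsilon,\beta\in(0,1)$ there
are two requirements, with information measured in bits.
\begin{itemize}
\item \emph{Reconstruction Condition:}
\begin{equation}\label{rec}
\PP(\hat{\mathbf x}_n\ne\mathbf x_n)\le\epsilon\quad\text{for all }n\in[N].
\end{equation}
\item \emph{Privacy Condition:}
\begin{equation}\label{pri}
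\frac{I(\bX;\cR)}{MN}\le\beta.
\end{equation}
\end{itemize}
We write
\[
L\triangleq 2^{M+1}-2,\qquad \theta\triangleq1-2\eta,
\]
and assume $\theta\ne0$ in all statements about reconstruction.

\section{The Structured Scheme with Constant Coverage Depth}
\label{sec:const}

In the structured scheme, unknown individual $m$ and known individual $m$
each have depth $2^m\alpha_0$ at every position, where
$\alpha_0\in\mathbb N$. Each position thus receives $L\alpha_0$ reads.

Let $E_n$ be the deviation of $C_n$ from its mean given the pool. We speak
of \emph{exact reads} when the errors are those of
Section~\ref{sec:setting}. In that case $E_n$ has variance
$L\alpha_0\eta(1-\eta)$. The \emph{Gaussian model}, in which \cite{source}
proves its theorems, replaces the $E_n$ by
\begin{equation}\label{gauss}
E_n\sim\cN\bigl(0,L\alpha_0\eta(1-\eta)\bigr),
\end{equation}
independent of one another, of the genomes, and of the depths.

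\begin{theorem}\label{thm1}
For constant depth, in the Gaussian model, the reconstruction
condition~\eqref{rec} holds whenever
\begin{equation}\label{cond1}
\frac{\alpha_0}{2^{M+1}-2}\ge
\frac{8\eta(1-\eta)}{(1-2\eta)^2}\ln\frac1\epsilon .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm2}
For constant depth, with exact reads or in the Gaussian model,
$I(\bX;\cR)<N$. Hence the privacy condition~\eqref{pri} holds whenever
$M\ge1/\beta$.
\end{theorem}

Both conditions are met by choosing first $M$ and then $\alpha_0$. We
describe the pool in Subsection~\ref{sub:model}, prove the theorems in
Subsections~\ref{sub:p1} and~\ref{sub:p2}, and discuss them in
Subsection~\ref{sub:d1}.

\subsection{Mathematical Model of the Pool}\label{sub:model}

Read the $n$th columns of $\bX$ and $\bY$ as binary integers,
\[
U_n\triangleq\sum_{m=0}^{M-1}2^mX_{m,n},\qquad
V_n\triangleq\sum_{m=0}^{M-1}2^mY_{m,n},
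\]
and put $S_n\triangleq U_n+V_n\in\{0,\dots,L\}$ and
$\bS\triangleq(S_1,\dots,S_N)$. Let $A_n$ and $B_n$ be the numbers of
fragments at position $n$ whose true allele is $1$ and $0$, respectively.
Adding up the depths gives
\begin{equation}\label{pool}
A_n=\alpha_0S_n,\qquad B_n=\alpha_0(L-S_n).
\end{equation}
The reads are
\begin{equation}\label{reads}
T_n=A_n+B_n,\quad C_n=(1-\eta)A_n+\eta B_n+E_n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}\label{sub:p1}

\begin{proof}
The data collector rescales the signed count $2C_n-T_n$. By~\eqref{reads},
\begin{equation}\label{stat}
q_n\triangleq\frac L2+\frac{2C_n-T_n}{2\alpha_0\theta}
=\frac L2+\frac{A_n-B_n}{2\alpha_0}+\frac{E_n}{\alpha_0\theta}.
\end{equation}
It rounds $q_n-V_n$ to the nearest element of $\{0,\dots,2^M-1\}$ and
outputs the binary digits. The output is correct if $|q_n-S_n|<1/2$.
By~\eqref{pool} and~\eqref{gauss},
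\[
q_n-S_n=\frac{E_n}{\alpha_0\theta}\sim\cN(0,\sigma^2),\quad
\sigma^2\triangleq\frac{L\eta(1-\eta)}{\alpha_0\theta^2}.
\]
The density $f$ of $W\sim\cN(0,v)$ satisfies
$f(u+\frac12)\le e^{-1/(8v)}f(u)$ for $u\ge0$. Integrating over $u\ge0$ and
doubling gives
\begin{equation}\label{tail}
\PP(|W|\ge1/2)\le e^{-1/(8v)}.
\end{equation}
Condition~\eqref{cond1} says exactly that $e^{-1/(8\sigma^2)}\le\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}\label{sub:p2}

\begin{proof}
By~\eqref{pool} the pool is a function of $\bS$, so $\bX\to\bS\to\cR$ is a
Markov chain. Given $\bX$, the variables $\bS$ and $\bY$ determine each
other, so $H(\bS\mid\bX)=H(\bY)=MN$. Each $S_n$ takes fewer than $2^{M+1}$
values, so $H(\bS)<(M+1)N$. Therefore
\begin{equation}\label{count}
I(\bX;\cR)\le I(\bX;\bS)=H(\bS)-MN<N.
\end{equation}
\end{proof}

\subsection{Discussion}\label{sub:d1}

The proof of Theorem~\ref{thm2} omits the factorization over positions
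\cite[(23)--(26)]{source}, which is where independence of the SNPs was used.
It also omits the binary expansion, the carry recursion, and the chain rule
over digits \cite[(31)--(41)]{source}. Those steps produce an exact
expression for $H(S_n)$, while the theorem needs only an upper bound.

The proof of Theorem~\ref{thm1} is the rounding argument of \cite{source},
with both tails counted. Our $q_n-V_n$ is the observation in
\cite[(7)--(8)]{source}, obtained here directly from~\eqref{pool}. The
statement of Theorem~1 in \cite{source} does not mention the Gaussian model,
although its proof assumes it. That assumption cannot be dropped.

\begin{example}\label{ex}
Take exact reads, uniform $\bX$, $M=2$, $\alpha_0=1$, $\eta=10^{-3}$, and
$\epsilon=10^{-6}$. Then~\eqref{cond1} holds, since its left side is $1/6$
and its right side is below $0.12$. But only one fragment carries $X_{0,n}$.
Even a decoder that is told the owner of every read gets this bit wrong with
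probability at least $\eta>\epsilon$.
\end{example}

A condition that is valid for exact reads is given in~\eqref{exactcond}.

\section{The Structured Scheme with Random Coverage Depth}
\label{sec:random}

Now let the depths be random, independent of one another and of the genomes.
In \cite{source} they are taken to be binomial and are then approximated by
normal variables. Accordingly, the depth of each individual with index $m$
has law
\begin{itemize}
\item $\Bin(2^mr,p)$ for exact reads, where $r\in\mathbb N$, $0<p\le1$,
$\alpha_0=rp$, and $\sigma_\alpha^2=rp(1-p)$;
\item $\cN(2^m\alpha_0,2^m\sigma_\alpha^2)$ in the Gaussian model.
\end{itemize}
In both cases $A_n$ and $B_n$ are the total depths of the individuals with
allele $1$ and $0$, and~\eqref{reads} holds. The Gaussian model
keeps~\eqref{gauss}, in agreement with \cite[(61)--(63)]{source}.

\begin{theorem}\label{thm3}
For random depth, in the Gaussian model, the reconstruction
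condition~\eqref{rec} holds whenever $\alpha_0\ge\max\{e_1,e_2\}$, where
\begin{align*}
e_1&\triangleq\frac{16L\eta(1-\eta)}{\theta^2}\ln\frac1\epsilon,\\
e_2&\triangleq\sqrt{16L\sigma_\alpha^2
\Bigl(1+\frac{\eta^2}{\theta^2}\Bigr)\ln\frac1\epsilon}.
\end{align*}
The conclusion of Theorem~\ref{thm2} holds for every $\alpha_0$, both with
exact reads and in the Gaussian model.
\end{theorem}

\subsection{Mathematical Model of the Pool}

Condition on $(\bX,\bY)$. The variables $A_n,B_n$, $n\in[N]$, are sums over
disjoint sets of depths, so they are independent. In the Gaussian model,
\begin{equation}\label{rpool}
\begin{split}
A_n&\sim\cN\bigl(\alpha_0S_n,\ \sigma_\alpha^2S_n\bigr),\\
B_n&\sim\cN\bigl(\alpha_0(L-S_n),\ \sigma_\alpha^2(L-S_n)\bigr).
\end{split}
\end{equation}
For exact reads their laws are $\Bin(rS_n,p)$ and $\Bin(r(L-S_n),p)$.

\subsection{Proof of Theorem~\ref{thm3}}

\begin{proof}
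In both cases the conditional law of the pool depends only on $\bS$. So
$\bX\to\bS\to\cR$ is again a Markov chain, and~\eqref{count} gives privacy.

For reconstruction, use the decoder of Subsection~\ref{sub:p1}.
By~\eqref{stat} and~\eqref{rpool}, given $(\bX,\bY)$,
\begin{equation}\label{tau}
q_n-S_n\sim\cN(0,\tau^2),\qquad
\tau^2\triangleq\sigma^2+\frac{L\sigma_\alpha^2}{4\alpha_0^2}.
\end{equation}
The hypothesis on $\alpha_0$ gives
\begin{equation}\label{slack}
8\tau^2\ln\frac1\epsilon\le
\frac{e_1}{2\alpha_0}+\frac{e_2^2}{8\alpha_0^2}\le\frac58 .
\end{equation}
By~\eqref{tail} the error probability is at most
$\epsilon^{8/5}\le\epsilon$.
\end{proof}

\begin{remark}
The final form of the model in \cite[(49)--(51)]{source} discards $T_n$ and
keeps one statistic $G_n$, whose noise terms are treated as independent.
Theorem~\ref{thm3} holds in that form too. There, given $(\bX,\bY)$, the
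$G_n$ are independent and normal, with mean $S_n$ and variance
\[
v_n=\sigma^2+\Bigl(S_n+\frac{L\eta^2}{\theta^2}\Bigr)
\frac{\sigma_\alpha^2}{\alpha_0^2}.
\]
This law depends only on $\bS$, so~\eqref{count} applies. Since $S_n\le L$,
we have $8v_n\ln(1/\epsilon)\le e_1/(2\alpha_0)+e_2^2/(2\alpha_0^2)\le1$.
By~\eqref{tail}, rounding $G_n-V_n$ fails with probability at
most~$\epsilon$.
\end{remark}

\subsection{Discussion}

The theorems of \cite{source} are now proved. In view of Example~\ref{ex},
we also record what the same decoder achieves without approximation. We use
Bernstein's inequality \cite[Ch.~2]{blm}: if $\xi_i$ are independent and
centered, $|\xi_i|\le b$, and $\sum_i\mathrm{Var}(\xi_i)=v$, then for $t>0$
\[
\PP\Bigl(\Bigl|\sum_i\xi_i\Bigr|\ge t\Bigr)\le
2\exp\Bigl(-\frac{t^2}{2v+2bt/3}\Bigr).
\]

\begin{proposition}\label{prop}
For exact reads and binomial depths, with $\tau^2$ as in~\eqref{tau},
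\[
\PP(\hat{\mathbf x}_n\ne\mathbf x_n)\le
2\exp\Bigl(-\frac{1}{8\tau^2+4/(3\alpha_0|\theta|)}\Bigr).
\]
\end{proposition}

\begin{proof}
Given $(\bX,\bY)$, the signed count $2C_n-T_n$ is a sum of $Lr$ independent
variables in $\{-1,0,1\}$, one for each binomial trial. Of these, $rS_n$
have mean $p\theta$ and the rest have mean $-p\theta$. Each has variance
\[
p-p^2\theta^2=4p\eta(1-\eta)+p(1-p)\theta^2 .
\]
So $q_n-S_n$ is a sum of independent centered terms, each at most
$1/(\alpha_0|\theta|)$ in absolute value, with total variance $\tau^2$.
Apply Bernstein's inequality with $t=1/2$.
\end{proof}

Constant depth is the case $p=1$. There, \eqref{rec} holds for exact reads
whenever
\begin{equation}\label{exactcond}
\alpha_0\ge\Bigl(\frac{8L\eta(1-\eta)}{\theta^2}
+\frac{4}{3|\theta|}\Bigr)\ln\frac2\epsilon .
\end{equation}
For the example $\eta=\epsilon=0.1$, $M=10$ of \cite{source}, this asks for
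$\alpha_0\ge6901$, where~\eqref{cond1} asks for $\alpha_0\ge5300$.

If $L\eta(1-\eta)\ge2/3$ and $\epsilon\le1/8$, the condition of
Theorem~\ref{thm3} suffices for exact reads with no change. Indeed,
$\alpha_0\ge e_1$ then gives $4\ln(1/\epsilon)/(3\alpha_0|\theta|)\le1/8$.
Together with~\eqref{slack}, Proposition~\ref{prop} bounds the error
probability by $2\epsilon^{4/3}\le\epsilon$.

\section{Conclusion and Future Steps}\label{sec:end}

In the structured scheme the genomes affect the pool only through one
integer per position. Counting its possible values gives privacy, and
rounding an estimate of it gives reconstruction.

The unknown genomes may be correlated in any way, but the one-bit bound
still assumes that the known genomes are uniform. For any $\bY$ independent
of $\bX$, the same count gives $I(\bX;\cR)\le N\log_2(L+1)-H(\bY)$. This is
weak when the known genomes have rare minor alleles. Good depths for that
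case are studied in \cite{mds} for one unknown individual, and it would be
useful to find them for several.

\end{document}
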